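\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\G}{\bm{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ld}{\mathcal{L}^{\bm{d}}}

\begin{document}
\begin{frontmatter}

\title{Converse Barrier Certificates of Nearly Optimal Degree for Finite-time Safety Verification of Continuous-time Perturbed Systems}
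\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how complicated a barrier certificate must be in order to prove finite-time safety of an ordinary differential equation with measurable disturbances. The disturbances enter affinely and range over a compact convex set, the initial set is an arbitrary compact set, and the safe set is open and bounded. It is known that safety is then equivalent to the existence of a continuously differentiable time-dependent barrier certificate. We prove a quantitative converse theorem. If the vector field and the functions describing the safe set have H\"older smoothness $s\in[1,2]$, then safety with margin $\delta\le 1/2$ is certified by a polynomial of degree $O(\delta^{-1/s}\log(1/\delta))$. In the worst case this is optimal up to the logarithm for every such $s$, and further smoothness does not improve the exponent $1/2$. For $s>1$ the bound is out of reach of uniform approximation of the Hamilton-Jacobi value function, which can require degree of order $1/\delta$. Our certificate is instead an average of Chebyshev-type polynomials of the paraboloids that support a value function from below.
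\end{abstract}

\end{frontmatter}

\section{Introduction}
Many autonomous systems must stay in a safe region during a mission of known length, whatever disturbances act on them. A barrier certificate \cite{PJ} proves such a property through inequalities on a single function, with no need to compute trajectories. Converse theorems identify the safe systems for which this kind of proof is available.

For finite horizons, Li, Wu, Wu, Wang and Xue \cite[Theorem 1]{LWWWX} showed that a perturbed system with a compact initial set and a bounded open safe set is safe exactly when it has a continuously differentiable time-dependent barrier certificate. In computations, however, the certificate is sought among polynomials of a prescribed degree, and their theorem does not say which degree suffices. Their proof approximates a value function uniformly, to within the safety margin $\delta$. Disturbances create kinks in this function even when all data are polynomial. For $\dot x=d$ with $|d|\le1$, horizon $T$ and safe set $\{x^2-R^2<0\}$ with $R>T$, it equals $(|x|+T-t)^2-R^2$ near $x=0$. By Bernstein's theorem on $|x|$ \cite{Bernstein}, approximating it to within $\delta$ takes degree at least of order $1/\delta$.

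In this paper, we determine the worst-case degree in the setting of \cite{LWWWX}, up to one logarithmic factor. For data of smoothness $s\in[1,2]$, degree $O(\delta^{-1/s}\log(1/\delta))$ suffices (Theorem~\ref{thm:main}). The case $s=1$ needs only the hypotheses of \cite{LWWWX}, so their theorem is contained in ours. For data with Lipschitz derivatives in dimension $n$, the bound is $O(n\,\delta^{-1/2}\log(1/\delta))$, nearly the square root of the degree that uniform approximation can require. The data need not be polynomial or analytic, and no regularity of the initial set is assumed. Conversely, degree $\delta^{-1/s}$ can be necessary, and degree of order $\delta^{-1/2}$ can be necessary even for linear dynamics (Theorem~\ref{thm:lower}).

The proof has three steps. We first construct a semiconvex value function. We then represent it by supporting paraboloids and average a rapidly increasing polynomial of these paraboloids over their centers. Finally, an integration by parts in the center shows that the growth rate of this average along a rescaled version of the dynamics is bounded independently of the degree. A time-dependent factor removes this growth.

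\subsection{Related Work}
Converse theorems over the infinite horizon appear in \cite{PR,WS,Ratschan,Liu,MS,MG}. Over finite horizons, the closest work is \cite{LWWWX}. A stochastic counterpart is studied in \cite{Xue26}, and \cite{PQ} gives a complete proof calculus for robust safety of polynomial differential equations. These works address existence and completeness. To our knowledge, the dependence of the degree on the margin has not been determined before for the problem considered here.

Polynomial solutions of Hamilton-Jacobi inequalities that approximate a value function are constructed in \cite{XFZ,JP}. For sum-of-squares relaxations of optimal control problems, \cite{KHJ} proves a doubly logarithmic convergence rate. This is improved in \cite{STL} to a logarithmic rate, and to an algebraic rate under additional assumptions. Optimal degree bounds for Putinar certificates of polynomials of \emph{fixed} degree were obtained recently in \cite{ZG,BGH}. In our problem the polynomial itself is unknown and its degree grows. We use \cite{ZG} only in Appendix B.

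Several of our tools are classical. Semiconvexity of value functions is treated in \cite{CS}. The representation by paraboloids is the inf-sup convolution of Lasry and Lions \cite{LL}, and it also underlies max-plus methods \cite{FM}. Absorbing a smoothing error into an extra disturbance is in the spirit of Krylov's shaking of coefficients \cite{Krylov}. Smooth substitutes for a maximum or minimum are used for Lyapunov functions in \cite{MBC} and for semiconcave functions in \cite{KV}. The square-root gain from Chebyshev polynomials appears in \cite{Stengle}. The step that makes these tools compatible with the dynamics is Lemma~\ref{lem:growth}. Our lower bounds use group averaging \cite{GP}. For Lyapunov functions of switched linear systems, the absence of a uniform degree bound was shown in \cite{MBC,AJ}.

\section{Preliminaries}
This section fixes the system, the safety margin and the certificates. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\cB_r$ for the closed ball of radius $r$ about the origin. Boldface letters denote vectors and matrices. For a function $u$ on a ball, $\|u\|_1$ is the sum of its supremum norm and its Lipschitz constant. For $1<s\le2$, $\|u\|_s$ is $\|u\|_1$ plus the H\"older constant of $Du$ with exponent $s-1$.

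We consider the system
\begin{equation}\label{sys}
\dot{\x}=\bm f(\x,\bd)=\bm f_1(\x)+\bm f_2(\x)\bd(t),\qquad \x\in\R^n,\quad t\in[0,T],
\end{equation}
where $\bd(\cdot)$ is measurable with values in $\cD$. Its trajectory from $\x_0$ is denoted by $\bm\phi_{\x_0}^{\bd}$. The hypotheses of \cite{LWWWX} are in force throughout.

\begin{assumption}\label{a1}
The set $\cD\subseteq\R^m$ is nonempty, compact and convex, and $\bm f$ is locally Lipschitz in $\x$, uniformly in $\bd\in\cD$. The safe set $\cS=\{h<0\}$ is bounded, $h$ is locally Lipschitz, and $\partial\cS=\{h=0\}$. The initial set $\cX\subseteq\cS$ is nonempty and compact.
\end{assumption}

\begin{definition}[Safety Margin]
The system \eqref{sys} is safe if $\bm\phi_{\x_0}^{\bd}(t)\in\cS$ for all $\x_0\in\cX$, all disturbances and all $t\in[0,T]$. It is safe with margin $\delta>0$ if, in addition, $h(\bm\phi_{\x_0}^{\bd}(t))\le-\delta$ for all of these.
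\end{definition}

\begin{definition}[Barrier Certificates \cite{LWWWX}]
Let $\Ld v=\partial_t v+\nabla_{\x}v\cdot\bm f(\x,\bd)$. A $C^1$ function $v(\x,t)$ is a time-dependent barrier certificate if
\begin{equation}\label{barrier}
\begin{cases}
v(\x,0)<0, & \forall \x\in\cX,\\
v(\x,t)\ge0, & \forall(\x,t)\in\partial\cS\times[0,T],\\
\Ld v(\x,t)\le0, & \forall(\x,t)\in\overline{\cS}\times[0,T],\ \forall\bd\in\cD.
\end{cases}
\end{equation}
\end{definition}

\begin{proposition}[{\cite[Proposition 1, Lemmas 1 and 4]{LWWWX}}]\label{prop:known}
If a time-dependent barrier certificate exists, then \eqref{sys} is safe. If \eqref{sys} is safe, then it is safe with some margin $\delta>0$.
\end{proposition}

The next assumption names the quantities on which our bound depends.

\begin{assumption}\label{a2}
There are $s\in[1,2]$, $R,\Lambda\ge1$ and functions $(h_i)_{i\in I}$ such that $\overline{\cS}\subseteq\cB_R$, $h=\sup_{i\in I}h_i$ on $\cB_R$, and
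\[
\|\bm f(\cdot,\bd)\|_s\le\Lambda,\quad \|h_i\|_s\le\Lambda\quad\text{on }\cB_{R+1},\qquad\forall\bd\in\cD,\ \forall i\in I.
\]
\end{assumption}

For $s=1$ this follows from Assumption~\ref{a1}. The index set $I$ is arbitrary, so $\cS$ may have corners. For instance, the condition on $h$ holds with $s=2$ whenever $h$ is convex or is a maximum of finitely many $C^2$ functions.

\section{Quantitative Converse Theorem for Safety Verification}
\label{sec:main}
In this section we construct the certificate. Let Assumption~\ref{a2} hold, let \eqref{sys} be safe with margin $\delta\in(0,1/2]$, and put $k=n+1$. The letter $C$ denotes positive constants that may change from line to line. These, and the constants $C_0,C_1,\ell,\gamma$ below, depend only on $R,T,\Lambda,s$ and, when $s<2$, on $n$.

We begin by smoothing the data. Multiply $\bm f(\cdot,\bd)$ and $h_i$ by a smooth radial cutoff that equals $1$ on $\cB_R$ and vanishes outside $\cB_{R+1/2}$. Then convolve with an even nonnegative mollifier of radius $\varepsilon\le1$, and call the results $\bm F(\cdot,\bd)$ and $H_i$. The usual mollifier estimates give $C_0\ge1$, independent of $\varepsilon$, such that with $\eta=C_0\varepsilon^s$ and $K=\varepsilon^{s-2}\ge1$,
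\begin{equation}\label{smooth}
\begin{cases}
\|\bm F-\bm f\|,\ |H_i-h_i|\le\eta & \text{on }\cB_R,\\
\|\bm F\|,\ \|D\bm F\|,\ |H_i|,\ \|DH_i\|\le C_0 & \text{on }\R^n,\\
\|D^2\bm F\|,\ \|D^2H_i\|\le C_0K & \text{on }\R^n.
\end{cases}
\end{equation}
For $s=2$ the mollifier need not be differentiated, so $C_0$ does not depend on $n$. We choose $\varepsilon$ so that $\eta=\delta/(4C_1)$, where $C_1\ge1$ is specified in the proof of Lemma~\ref{lem:value}. Then
\begin{equation}\label{K}
K/\delta\le C\delta^{-2/s},\qquad K\le C/\delta .
\end{equation}

Let $T'=T+\eta$ and $\rho=R+T+1$. We work in the variable $\z=(\x,\tau)\in\R^k$, where $\tau$ will be the remaining time $T'-t$. Note that $\cB_R\times[0,T']\subseteq\cB_\rho$. For measurable $\bm w=(\bd,\be)\colon[0,1]\to\cD\times\cB_\eta$, let $\bm\xi_{\z}^{\bm w}$ solve
\[
\bm\xi'(a)=\tau\big(\bm F(\bm\xi(a),\bd(a))+\be(a)\big),\qquad\bm\xi(0)=\x .
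\]
For both signs of $\tau$, define
\begin{align*}
V(\z)&=\eta(1+|\tau|)+\sup_{i\in I}\ \sup_{\bm w}\ \sup_{a\in[0,1]}H_i(\bm\xi_{\z}^{\bm w}(a)),\\
\G_{\bd,\be}(\z)&=\tau\big(\bm F(\x,\bd)+\be,\,-1\big),\qquad(\bd,\be)\in\cD\times\cB_\eta .
\end{align*}
Because of the factor $\tau$, the function $V$ decreases along these fields on both sides of $\{\tau=0\}$. The end of the horizon therefore needs no separate treatment.

\begin{lemma}\label{lem:value}
There are a constant $\ell$ and a number $M$ with $\max\{K,\ell\}\le M\le CK$ such that the following hold.
\begin{enumerate}
\item[(i)] On $\cB_{\rho+4}$, $V$ is $\ell$-Lipschitz, $|V|\le M$, and $V+\frac M2\|\z\|^2$ is convex.
\item[(ii)] $V(\x,\tau)\ge h(\x)$ for $\x\in\cB_R$, and $V(\x,T')\le-3\delta/4$ for $\x\in\cX$.
\item[(iii)] If $V(\z)\ge V(\y)+\p\cdot(\z-\y)-M\|\z-\y\|^2$ for all $\z$ near $\y$, then $\p\cdot\G_{\bd,\be}(\y)\le-\eta|y_k|$ for all $(\bd,\be)\in\cD\times\cB_\eta$. Here $y_k$ is the last coordinate of $\y$.
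\end{enumerate}
\end{lemma}

We next pass from $V$ to its supporting paraboloids. For a center $\bc$ in $\Omega:=\cB_{\rho+2}\subseteq\R^k$, let
\[
W(\bc)=\min_{\y\in\cB_{\rho+4}}\big\{V(\y)+M\|\y-\bc\|^2\big\},\qquad
q_{\bc}(\z)=W(\bc)-M\|\z-\bc\|^2 .
\]
The minimizer $\y(\bc)$ is unique by Lemma~\ref{lem:value}(i). Put $\p(\bc)=2M(\bc-\y(\bc))$ and $\Gamma=M(1+(2\rho+2)^2)$.

\begin{lemma}\label{lem:par}
Write $\y=\y(\bc)$ and $\p=\p(\bc)$.
\begin{enumerate}
\item[(i)] The map $\y(\cdot)$ is $2$-Lipschitz, $\|\y-\bc\|\le1$, $\|\p\|\le2\ell$, and $\p\cdot\G_{\bd,\be}(\y)\le-\eta|y_k|$ for all $(\bd,\be)\in\cD\times\cB_\eta$.
\item[(ii)] $\nabla_{\z}q_{\bc}(\z)=\p-2M(\z-\y)$ and $\nabla_{\bc}q_{\bc}(\z)=2M(\z-\y)$.
\item[(iii)] For $\z\in\cB_\rho$ we have $-\Gamma\le q_{\bc}(\z)\le V(\z)$, and $q_{\bc}(\z)\le-1$ if $\bc\in\partial\Omega$.
\item[(iv)] For each $\z\in\cB_\rho$ there is $\bc_{\z}\in\cB_{\rho+1}$ such that $q_{\bc}(\z)\ge V(\z)-2M\|\bc-\bc_{\z}\|^2$ for all $\bc\in\Omega$.
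\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:value} and~\ref{lem:par} are proved in Appendix A. They show that $V=\max_{\bc}q_{\bc}$ on $\cB_\rho$. We replace this maximum by an average. Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and set
\[
\Phi(r)=\frac1\Gamma\int_{-\Gamma}^{r+\delta/2}\mathsf T_N\Big(1+\frac{2u}\Gamma\Big)^2du,\qquad
P(\z)=\frac1{|\Omega|}\int_\Omega\Phi(q_{\bc}(\z))\,d\bc .
\]
Then $P$ is a polynomial of degree at most $4N+2$.

\begin{lemma}\label{lem:cheb}
The derivative $\Phi'$ is the square of a polynomial, and $\Phi\le1$ on $(-\infty,-\delta/2]$. Moreover,
\[
\Phi(r)\ge\max\{0,\ A(r+\delta/4)\}\quad\forall r\ge-\Gamma,\qquad\text{where }A=\frac{4^{N\sqrt{\delta/\Gamma}}}{4\Gamma}.
\]
\end{lemma}
\begin{proof}
The first two claims, and $\Phi\ge0$ on $[-\Gamma,\infty)$, follow from the definition and from $|\mathsf T_N|\le1$ on $[-1,1]$. For $0\le a\le1/2$ we have $\mathsf T_N(1+a)\ge\frac12(1+\sqrt{2a})^N\ge\frac12\,2^{N\sqrt{2a}}$. Since $\mathsf T_N$ is nondecreasing on $[1,\infty)$, taking $a=\delta/(2\Gamma)$ gives $\Phi'\ge A$ on $[-\delta/4,\infty)$. Integrating from $-\delta/4$ completes the proof.
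\end{proof}

The next lemma is the key step. The polynomial $\Phi$ varies on a scale finer than $\delta$, so a pointwise estimate of the integrand would give a growth rate for $P$ that blows up as $\delta\to0$. After averaging, the large terms cancel.

\begin{lemma}\label{lem:growth}
There is an odd positive integer $\nu\le Ck$, independent of $N$ and $\delta$, such that
\[
\G_{\bd,\be}(\z)\cdot\nabla P(\z)\le\nu\,(P(\z)+1),\qquad\forall\z\in\cB_\rho,\ \forall(\bd,\be)\in\cD\times\cB_\eta .
\]
\end{lemma}
\begin{proof}
Fix $\z$ and $\G=\G_{\bd,\be}$. Write $q=q_{\bc}(\z)$, $\y=\y(\bc)$ and $\p=\p(\bc)$. For a constant $\gamma$, define
\begin{align*}
E&=2\gamma M\|\z-\y\|^2-\p\cdot\big(\G(\z)-\G(\y)-D\G(\z)(\z-\y)\big),\\
\bm b&=D\G(\z)^\top(\bc-\y)-\G(\z)+\gamma(\z-\y).
\end{align*}
On $\cB_{\rho+4}$ we have $\|\G\|,\|D\G\|\le C$ and $\|D^2\G\|\le CK\le CM$. As $\|\p\|\le2\ell$, Taylor's formula allows us to fix $\gamma$ so that $E\ge0$. By Lemma~\ref{lem:par}(i), $\bm b$ is bounded by $C$ and is $C$-Lipschitz in $\bc$. Hence $|\operatorname{div}_{\bc}\bm b|\le Ck$ almost everywhere.

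Lemma~\ref{lem:par}(ii) and $\p=2M(\bc-\y)$ give
\[
\bm b\cdot\nabla_{\bc}q=\p\cdot D\G(\z)(\z-\y)-2M\G(\z)\cdot(\z-\y)+2\gamma M\|\z-\y\|^2,
\]
and therefore
\[
\G(\z)\cdot\nabla_{\z}q=\p\cdot\G(\y)-E+\bm b\cdot\nabla_{\bc}q .
\]
Multiply by $\Phi'(q)$, average over $\Omega$, and apply the divergence theorem to the Lipschitz field $\bc\mapsto\Phi(q)\bm b$. With $\bm n$ the outer unit normal, we obtain for any $\nu$
\begin{equation}\label{identity}
\begin{split}
\nu(P+1)-\G\cdot\nabla P={}&\frac1{|\Omega|}\int_\Omega\Phi'(q)\big(-\p\cdot\G(\y)+E\big)\,d\bc\\
&+\frac1{|\Omega|}\int_\Omega\Phi(q)\big(\nu+\operatorname{div}_{\bc}\bm b\big)\,d\bc\\
&+\Big(\nu-\frac1{|\Omega|}\int_{\partial\Omega}\Phi(q)\,\bm b\cdot\bm n\Big).
\end{split}
\end{equation}
The first line on the right is nonnegative by Lemma~\ref{lem:par}(i). By Lemmas~\ref{lem:par}(iii) and~\ref{lem:cheb}, $\Phi(q)\ge0$ on $\Omega$ and $\Phi(q)\le1$ on $\partial\Omega$. Since $|\partial\Omega|/|\Omega|=k/(\rho+2)$, the other two lines are nonnegative once $\nu\ge Ck$.
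\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. If the system \eqref{sys} is safe with margin $\delta\in(0,1/2]$, then it has a time-dependent barrier certificate that is a polynomial in $(\x,t)$ of total degree at most
\[
C\,n\,\delta^{-1/s}\log(1/\delta).
\]
The constant $C$ depends only on $R,T,\Lambda,s,n$, and for $s=2$ it does not depend on $n$. In particular, under Assumption~\ref{a1} alone, \eqref{sys} is safe if and only if it has a polynomial time-dependent barrier certificate.
\end{theorem}
\begin{proof}
With $\tau=T'-t$ and $\z=(\x,\tau)$, define
\begin{equation}\label{v}
v(\x,t)=\tau^\nu\big(P(\z)+1\big)-3(T+1)^\nu .
\end{equation}
For $t\in[0,T]$ we have $\eta\le\tau\le T+1$. We check the three conditions in \eqref{barrier}.

Let $\x\in\cX$. Then $q_{\bc}(\x,T')\le V(\x,T')\le-3\delta/4$ for all $\bc$. Hence $P(\x,T')\le1$ and $v(\x,0)\le-1$.

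Let $\x\in\overline{\cS}$, $t\in[0,T]$ and $\bd\in\cD$. The vector $\be=\bm f(\x,\bd)-\bm F(\x,\bd)$ lies in $\cB_\eta$, and $\G_{\bd,\be}(\z)=\tau(\bm f(\x,\bd),-1)$ at the point $\z$. By Lemma~\ref{lem:growth},
\begin{equation}\label{Lv}
\Ld v(\x,t)=\tau^{\nu-1}\big(\G_{\bd,\be}(\z)\cdot\nabla P(\z)-\nu(P(\z)+1)\big)\le0 .
\end{equation}

Let $\x\in\partial\cS$ and $t\in[0,T]$, so that $V(\z)\ge0$. The ball of radius $r=\sqrt{\delta/(16M)}$ about $\bc_{\z}$ lies in $\Omega$. On this ball $q_{\bc}(\z)\ge-\delta/8$ by Lemma~\ref{lem:par}(iv). Lemma~\ref{lem:cheb} yields
\[
v(\x,t)\ge\eta^\nu\Big(\frac r{\rho+2}\Big)^k\frac{A\delta}8-3(T+1)^\nu .
\]
By \eqref{K} and the choice of $\eta$, each of $1/\eta$, $1/r$ and $\Gamma$ is at most $C/\delta$. Since $\nu\le Ck$ and $\delta\le1/2$, the right-hand side is nonnegative as soon as $4^{N\sqrt{\delta/\Gamma}}\ge\delta^{-Ck}$. By \eqref{K} again, this holds for some
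\[
N\le Ck\sqrt{\Gamma/\delta}\,\log(1/\delta)\le Ck\,\delta^{-1/s}\log(1/\delta).
\]
As $\deg v\le4N+2+\nu$, the degree bound follows. The last assertion follows from Proposition~\ref{prop:known} and the case $s=1$.
\end{proof}

The exponent cannot be lowered, and it stops improving at $s=2$. The following theorem is proved in Section~\ref{sec:ex}.

\begin{theorem}\label{thm:lower}
There are sequences of safe instances satisfying Assumption~\ref{a1}, whose largest margins $\delta$ tend to zero, of each of the following kinds.
\begin{enumerate}
\item[(a)] Given $s\in[1,2]$, the systems are planar and satisfy Assumption~\ref{a2} with fixed $R,T,\Lambda$. Every polynomial barrier certificate has degree at least $\delta^{-1/s}$.
\item[(b)] A planar linear field $\bm f$, a quadratic $h$, the set $\cX$ and $T$ are fixed, and $\cD$ varies over polygons in $\cB_1$. Every polynomial barrier certificate has degree at least $11\,\delta^{-1/2}$.
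\item[(c)] A polynomial field $\bm f$ on $\R^3$, a quadratic $h$, the set $\cD$ and $T$ are fixed, and only the one-point set $\cX$ varies. Every polynomial barrier certificate has degree at least $7\,\delta^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Convexity of $\cD$ and the affine form of $\bm f$ enter the proof of Theorem~\ref{thm:main} only through Proposition~\ref{prop:known}, where they guarantee a positive margin. Once a margin is given, the degree bound holds for every compact $\cD$ and every continuous $\bm f$ satisfying Assumption~\ref{a2}.
\end{remark}

\begin{remark}
For polynomial data, each term of \eqref{identity} has a sum-of-squares certificate. As a result, the semidefinite program of \cite[Section 4]{LWWWX} is feasible at degree $O(\delta^{-1/2}\log(1/\delta))$, with a constant that depends on the descriptions of the sets. The precise statement is Proposition~\ref{prop:sos} in Appendix B.
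\end{remark}

\section{Examples}\label{sec:ex}
The three examples of this section prove Theorem~\ref{thm:lower}. Let $\bm J$ be the rotation of the plane by $\pi/2$, so that $e^{\alpha\bm J}$ is the rotation by $\alpha$. Let $L\ge8$ be an integer. The examples rest on the fact that a polynomial of low degree cannot distinguish an $L$-fold symmetry from full rotational symmetry.

\begin{lemma}\label{lem:sym}
Let $n=2$ and $\bm O=e^{2\pi\bm J/L}$. Suppose that $\bm O$ preserves $\cX$ and $\cS$, and that $\bm f(\bm O\x,\cD)=\bm O\bm f(\x,\cD)$ for all $\x$. If there is a polynomial barrier certificate of degree less than $L$, then there is one that depends on $\x$ only through $\|\x\|$.
\end{lemma}
\begin{proof}
If $v$ satisfies \eqref{barrier}, then so do the functions $v(\bm O^j\x,t)$, $0\le j<L$, and so does their average. Write the average as a polynomial in $t$, $\zeta=x_1+\mathrm ix_2$ and $\bar\zeta$. By invariance, $\zeta^a\bar\zeta^{\,b}$ occurs only if $L$ divides $a-b$. Since $|a-b|<L$, this forces $a=b$.
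\end{proof}

\begin{example}[Limited smoothness]
Let $s\in[1,2]$ and $\mu=L^{-s}$. Fix a smooth function $\chi$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,3]$. In polar coordinates $(r,\alpha)$, consider the undisturbed system
\[
\dot r=\mu\,\chi(r)\cos(L\alpha),\qquad\dot\alpha=1,
\]
with $T=1$, $\cX=\{r=1\}$ and $h=r^2-(1+\mu)^2$. The $j$th derivative of $\bm f-\bm J\x$ is $O(L^{j-s})$ for $j=0,1,2$. Hence Assumption~\ref{a2} holds with $R=2$ and with $\Lambda$ independent of $L$. Along trajectories from $\cX$ we have $|r-1|\le2\mu/L\le\mu/4$. The largest margin therefore satisfies $\mu\le\delta\le3\mu$.

A certificate of degree less than $L$ would give a radial certificate $u(r,t)$ by Lemma~\ref{lem:sym}. On the ray $\alpha=0$, the last condition of \eqref{barrier} reads $\partial_tu+\mu\,\partial_ru\le0$ for $1\le r\le1+\mu$. Then $0\le u(1+\mu,1)\le u(1,0)<0$, which is impossible. The degree is thus at least $L\ge\delta^{-1/s}$. This proves (a).
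\end{example}

\begin{example}[Linear dynamics]\label{ex:lin}
Let $\Pi_L$ be a filled regular $L$-gon inscribed in the unit circle. Consider
\[
\dot{\x}=\bm J\x+\bd,\qquad\cD=\Pi_L,\quad\cX=\{\bm0\},\quad T=2\pi,\quad h=\|\x\|^2-4\pi^2 .
\]
The support function of $\Pi_L$ is nonnegative. So for every unit vector $\bm u$ and every $t\le2\pi$,
\[
\bm u\cdot\x(t)\le\int_0^{2\pi}\max_{\bd\in\Pi_L}\bm u\cdot e^{a\bm J}\bd\;da=2L\sin(\pi/L),
\]
and equality is attained at $t=2\pi$. The largest margin is $\delta_L=4\pi^2-4L^2\sin^2(\pi/L)$. The inequalities $a^2-a^4/3\le\sin^2a\le a^2-a^4/3+2a^6/45$ give
\[
127/L^2\le\delta_L\le130/L^2 .
\]

A certificate of degree less than $L$ would again give a radial certificate $v$. It satisfies $\Ld v\le0$ on $\overline{\cS}\times[0,T]$ when $\bd$ is a vertex of $\Pi_L$. By rotation, it does so for every unit vector $\bd$. Fix a unit vector $\bm u$. The curve $\x(t)=te^{t\bm J}\bm u$ solves the equation with $\bd(t)=e^{t\bm J}\bm u$, and it runs inside $\overline{\cS}$ from $\bm0$ to $\partial\cS$. As $v$ does not increase along it, \eqref{barrier} is violated. The degree is thus at least $L\ge11\,\delta_L^{-1/2}$. This proves (b). The same argument applies if $\cS$ is replaced by a smaller concentric disc.
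\end{example}

\begin{example}[A single system]
For $j\ge0$, let $L_j=2^{j+3}$ and $\lambda_j=8/L_j$. On $\R^2\times\R$, consider
\[
\dot{\x}=\bm J\x+(1-\lambda^2)\bd_1+2\lambda\bd_2-\bd_3,\qquad\dot\lambda=0,
\]
with $T=2\pi$ and $h=\|\x\|^2+\lambda^2-4\pi^2$. Let $\cD\subseteq\R^6$ be the closed convex hull of the points $(\bm u,\lambda_i\bm u,\lambda_i^2\bm u)$ with $i\ge0$ and $\bm u\in\Pi_{L_i}$. At such a point, the disturbance term equals $(1-(\lambda-\lambda_i)^2)\bm u$. For $i\ne j$ we have $\lambda_j/2\le|\lambda_j-\lambda_i|\le1$, so
\[
0\le1-(\lambda_j-\lambda_i)^2\le1-16/L_j^2\le\cos(\pi/L_j).
\]
The last number is the inradius of $\Pi_{L_j}$. Hence, on the plane $\lambda=\lambda_j$, the disturbance term ranges over exactly $\Pi_{L_j}$.

With $\cX=\{(\bm0,\lambda_j)\}$, this plane carries Example~\ref{ex:lin} with a smaller safe disc. The largest margin is $\delta=\delta_{L_j}-64/L_j^2\in[63/L_j^2,66/L_j^2]$. Restricting a certificate to the plane shows that its degree is at least $L_j\ge7\,\delta^{-1/2}$. This proves (c).
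\end{example}

\section{Conclusion}
For perturbed systems with data of smoothness $s\in[1,2]$, the worst-case degree of a barrier certificate for finite-time safety with margin $\delta$ lies between constant multiples of $\delta^{-1/s}$ and $\delta^{-1/s}\log(1/\delta)$. The upper bound holds for every compact initial set, despite the kinks of the value function.

We have not decided whether the logarithm is necessary for $s>1$. Also, our lower bounds for polynomial fields use disturbance sets with many extreme points. They do not exclude a smaller exponent for one fixed polynomial system with a fixed semialgebraic disturbance set.

\section*{Appendix A}
\noindent\textbf{The proof of Lemma \ref{lem:value}:}
\begin{proof}
(i) Regard $\tau$ as a constant additional state. For $|\tau|\le\rho+4$, the right-hand side of the equation for $(\bm\xi,\tau)$ has first derivative bounded by $C$ and second derivative bounded by $CK$. Gronwall's inequality for the first variational equation gives $\|D_{\z}\bm\xi_{\z}^{\bm w}(a)\|\le C$. The second variation solves the same linear equation with a forcing term bounded by $CK$, so $\|D^2_{\z}\bm\xi_{\z}^{\bm w}(a)\|\le CK$.

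By \eqref{smooth}, each function $\z\mapsto H_i(\bm\xi_{\z}^{\bm w}(a))$ and its gradient are bounded by $C$, and its Hessian is bounded by $CK$. Suprema preserve uniform bounds, Lipschitz bounds and convexity, and $\eta|\tau|$ is convex. Hence (i) holds with $M$ a large constant multiple of $K$.

(ii) Taking $a=0$ gives $V\ge\eta+\sup_iH_i\ge h$ for $\x\in\cB_R$. Now let $\x\in\cX$ and $\bm\psi(t)=\bm\xi^{\bm w}_{(\x,T')}(t/T')$. Let $\bm\phi$ be the trajectory of \eqref{sys} from $\x$ under the disturbance $\bd(t/T')$. It stays in $\cB_R$ on $[0,T]$, so almost everywhere on this interval
\[
\|\dot{\bm\psi}-\dot{\bm\phi}\|\le C_0\|\bm\psi-\bm\phi\|+2\eta .
\]
Thus $\|\bm\psi-\bm\phi\|\le C\eta$ on $[0,T]$. On $[T,T']$, the curve $\bm\psi$ moves by at most $(C_0+1)\eta$. For all $t\le T'$ we get
\[
H_i(\bm\psi(t))\le h\big(\bm\phi(\min\{t,T\})\big)+C\eta\le-\delta+C\eta .
\]
Therefore $V(\x,T')\le-\delta+C_1\eta$, with a constant $C_1\ge1$ that is valid for all $\eta\le1$. The choice $\eta=\delta/(4C_1)$ gives (ii).

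(iii) Let $\bm w$ be the constant input $(\bd,\be)$. For $0<\beta<1$, put
\[
\y_\beta=\big(\bm\xi_{\y}^{\bm w}(\beta),\,(1-\beta)y_k\big)=\y+\beta\,\G_{\bd,\be}(\y)+O(\beta^2).
\]
Given any input $\bm w'$, let $\bm w''$ equal $\bm w$ on $[0,\beta)$ and $\bm w'((\cdot-\beta)/(1-\beta))$ on $[\beta,1]$. Then $\bm\xi_{\y_\beta}^{\bm w'}(a)=\bm\xi_{\y}^{\bm w''}(\beta+(1-\beta)a)$ for $a\in[0,1]$. Hence $V(\y_\beta)\le V(\y)-\beta\eta|y_k|$. Insert $\z=\y_\beta$ in the hypothesis, divide by $\beta$, and let $\beta\to0$.
\end{proof}

\noindent\textbf{The proof of Lemma \ref{lem:par}:}
\begin{proof}
(i) Comparing $\y$ with the competitor $\bc$ gives $M\|\y-\bc\|^2\le\ell\|\y-\bc\|$. So $\|\y-\bc\|\le\ell/M\le1$ and $\|\p\|\le2\ell$, and $\y$ is interior to $\cB_{\rho+4}$. Expanding $V(\z)+M\|\z-\bc\|^2\ge V(\y)+M\|\y-\bc\|^2$ gives the hypothesis of Lemma~\ref{lem:value}(iii), and with it the bound on $\p\cdot\G_{\bd,\be}(\y)$.

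Let $\y'=\y(\bc')$. Strong convexity gives
\[
V(\y')+M\|\y'-\bc\|^2\ge V(\y)+M\|\y-\bc\|^2+\tfrac M2\|\y'-\y\|^2 .
\]
Adding the same inequality with the roles of $\bc$ and $\bc'$ exchanged yields $2(\y'-\y)\cdot(\bc'-\bc)\ge\|\y'-\y\|^2$. Thus $\y(\cdot)$ is $2$-Lipschitz.

(ii) Using $\y(\bc)$ as a competitor at $\bc'$, we get
\[
W(\bc')\le W(\bc)+\p(\bc)\cdot(\bc'-\bc)+M\|\bc'-\bc\|^2 .
\]
Exchanging $\bc$ and $\bc'$ and using the continuity of $\p$ shows that $\nabla W=\p$. Both formulas follow.

(iii) The inequality $q_{\bc}\le V$ is immediate from the definition of $W$. The others follow from $|W|\le M$, from $\|\z-\bc\|\le2\rho+2$, and from $\|\z-\bc\|\ge2$ for $\bc\in\partial\Omega$.

(iv) Let $\p_0$ be a subgradient at $\z$ of the convex function $V+\frac M2\|\cdot-\z\|^2$. Then $\|\p_0\|\le\ell$, so $\bc_{\z}:=\z+\p_0/(2M)$ lies in $\cB_{\rho+1}$. For all $\y'\in\cB_{\rho+4}$,
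\begin{equation}\label{touch}
V(\y')+M\|\y'-\bc_{\z}\|^2\ge V(\z)+M\|\z-\bc_{\z}\|^2+\tfrac M2\|\y'-\z\|^2 .
\end{equation}
Hence $\y(\bc_{\z})=\z$ and $q_{\bc_{\z}}(\z)=V(\z)$. By (i) and (ii), $\|\nabla_{\bc}q_{\bc}(\z)\|\le4M\|\bc-\bc_{\z}\|$. Integrating along the segment from $\bc_{\z}$ to $\bc$ gives (iv).
\end{proof}

\section*{Appendix B}
For polynomials $g_1,\dots,g_j$, the quadratic module $\cQ(g_1,\dots,g_j)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares. The degree of such a representation is the largest degree of its terms. For $\cX=\{h_0\le0\}$ and $\cD=\{g\le0\}$, the semidefinite program of \cite[Section 4]{LWWWX} asks, after rescaling, for a polynomial $v$ with
\begin{equation}\label{sdp}
\begin{cases}
-v(\cdot,0)-1\in\cQ(-h_0),\\
v\in\cQ(h,-h,t(T-t)),\\
-\Ld v\in\cQ(-h,-g,t(T-t)).
\end{cases}
\end{equation}

\begin{proposition}\label{prop:sos}
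Fix $T,R,\Lambda$, an integer $m_0$, and polynomials $h_0$ on $\R^n$ and $g$ on $\R^m$. There is a constant $C$, depending only on these, with the following property. Let Assumption~\ref{a1} hold with $\cX=\{h_0\le0\}$ and $\cD=\{g\le0\}$. Let $\bm f$ and $h$ be polynomials of degree at most $m_0$ with coefficients bounded by $\Lambda$, and let $R^2-\|\x\|^2\in\cQ(-h)$ with degree at most $m_0$. If \eqref{sys} is safe with margin $\delta\in(0,1/2]$, then \eqref{sdp} has a solution in which all degrees are at most $C\delta^{-1/2}\log(1/\delta)$.
\end{proposition}

In this appendix, constants and the word ``bounded'' refer to the fixed objects of the proposition. The modules $\cQ(-h_0)$ and $\cQ(-g)$ have one generator and describe compact sets. By Schm\"udgen's theorem \cite{Sch} they are Archimedean, that is, they contain a constant minus the squared norm. We use the following known facts.
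\begin{enumerate}
\item[(F1)] In a fixed Archimedean module, $C\pm u$ has a representation of bounded degree whenever $u$ has bounded degree and coefficients.
\item[(F2)] (Markov--Luk\'acs.) A univariate polynomial $\varphi\ge0$ on $[a,b]$ equals $\sigma_0+\sigma_1\cdot(r-a)+\sigma_2\cdot(b-r)$, with sums of squares $\sigma_i(r)$ of degree at most $\deg\varphi$. So a module that contains $u-a$ and $b-u$ contains $\varphi(u)$. The degree is at most $\deg\varphi\deg u$ \emph{plus} the degree of those two representations.
\item[(F3)] (S-lemma.) A quadratic polynomial that is nonnegative on $\cB_r$ lies in $\cQ(r^2-\|\cdot\|^2)$, with degree $2$.
\item[(F4)] (Zhao and Gan \cite{ZG}.) Fix an Archimedean module with at most two generators that describes a nonempty set. Every polynomial of bounded degree and coefficients that is at least $\epsilon\in(0,1]$ on this set has a representation of degree at most $C\epsilon^{-1/2}\log(2/\epsilon)$.
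\end{enumerate}
If $h_0$ and $g$ are quadratics describing ellipsoids, as in the example of \cite{LWWWX}, then (F3) can replace (F4). We also use that an integral of elements of a finite-dimensional convex cone lies in that cone. This lets us integrate representations whose degrees have a common bound.

\begin{proof}[Proof of Proposition \ref{prop:sos}]
Let $\z=(\x,T'-t)$ and $\omega=(\|\z\|^2+\|\bd\|^2)/\rho_0^2$, and let $\omega_0=\|\z\|^2/\rho_0^2$. Choose the constant $\rho_0\ge R+T+1$ so large that, for all $T'\in[T,T+1]$ and with bounded degree,
\[
\tfrac12-\omega\in\cQ(-h,-g,t(T-t)),\qquad\tfrac12-\omega_0\in\cQ_1:=\cQ(-h,t(T-t)).
\]
Write $u\succeq u'$ if $u-u'\in\cQ(1-\omega)$. This module is closed under multiplication.

We repeat the construction of Section~\ref{sec:main} with $\rho=\sqrt k\rho_0$, with a cutoff equal to $1$ on $\cB_{\rho+4}$, and without convolution. Then \eqref{smooth} holds with $K=1$ and any $\eta$, and we again take $\eta=\delta/(4C_1)$. Lemmas~\ref{lem:value}--\ref{lem:growth} hold with the same proofs. Now $M$ and $\Gamma$ are bounded, and $V\ge h$ on $\cB_{\rho+4}$. We take $M$ so large that, on this ball, $\|\nabla h\|\le M$ and $h+\frac M2\|\z\|^2$ is convex. Let $v$ be given by \eqref{v}, with $N$ the integer part of a large constant times $\delta^{-1/2}\log(1/\delta)$. Every representation below has degree $O(N)$.

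By (F2), (F3) and Lemmas~\ref{lem:par}(iii) and~\ref{lem:cheb},
\begin{equation}\label{phisos}
\Phi(q_{\bc})\succeq0,\qquad\Phi(q_{\bc})\succeq A(q_{\bc}+\delta/4),\qquad 1\succeq\Phi(q_{\bc})\ \text{ if }\bc\in\partial\Omega .
\end{equation}
Moreover, if polynomials $u_{ij}(\z,\bd)$ have bounded degree and coefficients, then
\begin{equation}\label{taylor}
C\|\z-\y\|^2\succeq\sum_{i,j}u_{ij}\,(z_i-y_i)(z_j-y_j).
\end{equation}
This follows from (F1) and the identity
\[
C(a^2+b^2)-2uab=\tfrac12(C+u)(a-b)^2+\tfrac12(C-u)(a+b)^2 .
\]

\textbf{Step 1: The initial condition.} The quadratic $-\delta/2-q_{\bc}(\cdot,T')$ has bounded coefficients and is at least $\delta/4$ on $\cX$. It lies in $\cQ(-h_0)$ by (F4). By (F1) and (F2), so does $1-\Phi(q_{\bc}(\cdot,T'))$. Averaging gives $1-P(\cdot,T')\in\cQ(-h_0)$. Since $-v(\cdot,0)-1$ equals $(T')^\nu(1-P(\cdot,T'))$ plus a nonnegative constant, the first line of \eqref{sdp} holds.

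\textbf{Step 2: The derivative condition.} Take $\be=\bm0$, so that $\G=\tau(\bm f(\x,\bd),-1)$ on $\cB_{\rho+4}$. The computation leading to \eqref{identity} is valid for all $\bd\in\R^m$, so \eqref{identity} is an identity of polynomials in $(\z,\bd)$.

The term $-\p\cdot\G(\y)$ vanishes if $y_k=0$. Otherwise it is $|y_k|$ times an affine function of $\bd$ with bounded coefficients, which is at least $\eta$ on $\cD$ by Lemma~\ref{lem:par}(i). It therefore lies in $\cQ(-g)$ by (F4). Taylor's formula and \eqref{taylor} give $E\succeq0$ after enlarging $\gamma$. The factor $\Phi'(q)$ is a square.

By (F1), $\nu+\operatorname{div}_{\bc}\bm b\succeq0$ after enlarging $\nu$, so the second line of \eqref{identity} is $\succeq0$ by \eqref{phisos}. On $\partial\Omega$,
\[
C-\Phi(q)\,\bm b\cdot\bm n=C(1-\Phi(q))+\Phi(q)(C-\bm b\cdot\bm n)\succeq0,
\]
so the third line is also $\succeq0$ for a large odd constant $\nu$. Since $\tau^{\nu-1}$ is a square, the equality in \eqref{Lv} gives the third line of \eqref{sdp}.

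\textbf{Step 3: A lower bound for $P$.} View $h$ as a function of $\z$. For $\y\in[-\rho_0,\rho_0]^k\subseteq\cB_\rho$, put $\bc_0=\y+\nabla h(\y)/(2M)$. The computation in \eqref{touch}, applied to $h\le V$, gives $W(\bc_0)\ge h(\y)+M\|\y-\bc_0\|^2$. Together with \eqref{taylor}, this yields
\[
q_{\bc_0}\succeq h(\y)+\nabla h(\y)\cdot(\z-\y)-M\|\z-\y\|^2\succeq h-C\|\z-\y\|^2 .
\]
For $\|\bc-\bc_0\|\le r\le1$, the polynomial $q_{\bc}-q_{\bc_0}$ is affine with coefficients $O(r)$. By (F1) it is $\succeq-\delta/16$ when $r$ is a small constant times $\delta$. With $A'=A\,(r/(\rho+2))^k$, \eqref{phisos} gives
\begin{equation}\label{local}
P\succeq A'\big(h+3\delta/16-C\|\z-\y\|^2\big).
\end{equation}

We remove the last term with the Jackson kernel, as in \cite{LS}. This is an even nonnegative trigonometric polynomial $\mathcal J$ of degree at most $N$ and mean $1$, such that $\alpha^2\mathcal J(\alpha)$ has mean at most $C/N^2$ on $[-\pi,\pi]$. The formula
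\[
\kappa_\beta(\rho_0\cos\alpha)=\tfrac12\big(\mathcal J(\alpha-\beta)+\mathcal J(\alpha+\beta)\big)
\]
defines polynomials $\kappa_\beta$ of degree at most $N$ that are nonnegative on $[-\rho_0,\rho_0]$. Their mean over $\beta$ is $1$. The mean of $\kappa_\beta(u)(u-\rho_0\cos\beta)^2$ is at most $C/N^2$ for $|u|\le\rho_0$. By (F2) and (F3), these inequalities hold in the sense of $\succeq$ when $u=z_i$. Multiply \eqref{local}, taken at $y_i=\rho_0\cos\beta_i$, by $\prod_i\kappa_{\beta_i}(z_i)$, and average over $\beta_1,\dots,\beta_k$. Since $C/N^2\le\delta/16$, we obtain
\[
U:=P-A'(h+\delta/8)\succeq0 .
\]
Setting $\bd=\bm0$ in this representation shows that $U\in\cQ(1-\omega_0)$.

\textbf{Step 4: The boundary condition.} The polynomials $t$ and $T-t$ lie in $\cQ(t(T-t))$, and hence so does $\tau=\eta+(T-t)$. Let $\sigma=(1-\omega_0)^2(1+\omega_0+\dots+\omega_0^{j-1})$, which is a sum of squares. Then $1-\omega_0=\sigma+(1-\omega_0)\omega_0^j$, and so
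\begin{align*}
\tau(1-\omega_0)={}&(T-t)\sigma+\eta(\tfrac12-\omega_0)+\big(C+(T-t)(1-\omega_0)\big)\omega_0^j\\
&+C(2^{-j}-\omega_0^j)+(\eta/2-C2^{-j}).
\end{align*}
The third term lies in $\cQ_1$ by (F1), applied to $\cQ(1-\omega_0)\subseteq\cQ_1$. The fourth is $\frac12-\omega_0$ times a sum of squares. The last is nonnegative for some $j=O(\log(1/\delta))$. Thus $\tau(1-\omega_0)\in\cQ_1$, and therefore $\tau U\in\cQ_1$. Finally,
\[
v=\tau^{\nu-1}\,\tau U+A'\tau^\nu h+\big[\tau^\nu(A'\delta/8+1)-3(T+1)^\nu\big].
\]
The middle term lies in $\cQ(h,-h)$. The bracket is a polynomial in $t$. For our choice of $N$ it is nonnegative on $[0,T]$, as in the proof of Theorem~\ref{thm:main}, so it lies in $\cQ(t(T-t))$ by (F2). This gives the second line of \eqref{sdp}.
\end{proof}

\end{document}
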